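# The price of time scaling: speed versus stability in nonsmooth convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time scaling gives arbitrarily fast rates to inertial dynamics driven by the Moreau envelope of a convex function. We show that this speed is paid for by sensitivity to the initial data, and that algorithms cannot avoid the same price. For the system of Boţ and Karapetyants with polynomial coefficients, we compute the logarithm of the worst-case Lipschitz constant of the flow up to a factor $1+o(1)$. We then consider arbitrary adaptive and randomized methods, subject only to a boundedness condition, which evaluate the envelope with prescribed parameters. Up to universal constants, we determine their best accuracy when the output must be $e^s$-Lipschitz in the starting point. For $L$-smooth convex functions, initial distance $R$ and $N$ gradient evaluations, it is $LR^2/(sN)$ for $1\le s\le N$. Thus gradient descent has the optimal order among methods of bounded sensitivity, and every method with Nesterov's rate is exponentially unstable.

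## 1 Introduction

Throughout, $H$ is an infinite-dimensional separable real Hilbert space, and $\Phi:H\to\mathbb R\cup\{+\infty\}$ is a proper, convex, lower semicontinuous function which attains its minimum $\Phi^*$. To minimize it, Boţ and Karapetyants [10] proposed the system

$$
\ddot x(t)+\frac{\alpha}{t}\dot x(t)+\beta(t)\frac{d}{dt}\nabla\Phi_{\lambda(t)}(x(t))+b(t)\nabla\Phi_{\lambda(t)}(x(t))=0,\qquad t\ge t_0>0, \tag{1}
$$

where $\Phi_\lambda$ is the Moreau envelope. Under conditions on the coefficients they proved

$$
\Phi\big(\operatorname{prox}_{\lambda(t)\Phi}(x(t))\big)-\Phi^*=o\Big(\frac1{t^2b(t)}\Big).
$$

Two ingredients of (1) minimize $\Phi$ on their own. One proximal step has error $O(1/\lambda)$, and the flow $\dot x+\beta\,\partial\Phi(x)\ni0$ has error $O(1/\int\beta)$. Both are nonexpansive in the starting point. The time scaling $b$ can make (1) much faster than either. We ask how much stability this costs, and whether any other method obtains the same gain more cheaply.

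### 1.1 Historical remarks

With parameters $\lambda_1,\dots,\lambda_N$, the proximal point method is nonexpansive and has error $O(1/\sum\lambda_k)$ [12]. Güler [13] adapted Nesterov's acceleration [18] and obtained $O(1/(\sum\sqrt{\lambda_k})^2)$.

Chen, Jin and Yu [11] proved a polynomial trade-off between convergence and stability with respect to the data. Attia and Koren [2] then found that Nesterov's method can amplify a perturbation of its starting point exponentially. An exponential amplification for mirror descent was obtained in [21]. These two exponential lower bounds concern particular algorithms.

Ahn et al. [1] studied sensitivity to the starting point under the name of reproducibility. Attia and Koren [3] and Zhang, Yang, Karbasi and He [23] showed that regularization reconciles stability with acceleration, up to logarithmic factors which depend on the size of the perturbation. To our knowledge, it has remained open whether some accelerated method is stable for perturbations of all sizes.

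### 1.2 Time scaling and nonsmooth optimization

The damping $\alpha/t$ was linked to Nesterov's method in [20]. It was combined with Hessian-driven damping in [7] and with time scaling in [5]. Envelopes with a moving parameter appear in [4, 6] and more recently in [15].

We use the following standard facts [9]. The envelope $\Phi_\lambda(x)=\min_p\{\Phi(p)+\frac1{2\lambda}\|x-p\|^2\}$ is attained at $p=\operatorname{prox}_{\lambda\Phi}(x)$, and $\nabla\Phi_\lambda(x)=(x-p)/\lambda\in\partial\Phi(p)$. The proximal map is nonexpansive, and

$$
\langle\nabla\Phi_\lambda(x)-\nabla\Phi_\lambda(y),x-y\rangle\ge\lambda\|\nabla\Phi_\lambda(x)-\nabla\Phi_\lambda(y)\|^2. \tag{2}
$$

The envelopes of parameter $1/L$ are exactly the convex functions with $L$-Lipschitz gradient.

### 1.3 Our contribution

Let $\lambda_1^*\ge\lambda_2^*\ge\cdots$ be the decreasing rearrangement of $\lambda_1,\dots,\lambda_N$, continued by zeros. For an integer $s\ge1$ put

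$$
\Lambda_s=\Big(\sum_{k\le s}\sqrt{\lambda_k^*}\Big)^2+s\sum_{k>s}\lambda_k^* . \tag{3}
$$

We prove the following.

- For polynomial coefficients, the logarithm $s(T)$ of the worst-case Lipschitz constant of (1) satisfies
$$
s(T)\sim\int_{t_0}^T\frac{b}{\beta+\sqrt{8b\lambda}}\,dt,\qquad\text{hence}\qquad T^2b(T)\asymp\lambda(T)s(T)^2+T\beta(T)s(T)
$$
(Theorem 1).

- The same two terms govern all methods. **The best error of an $e^s$-Lipschitz method is of order $R^2/\Lambda_s$** (Theorems 3 and 6). This is the main result. Its endpoints $\Lambda_1=\sum\lambda_k$ and $\Lambda_N=(\sum\sqrt{\lambda_k})^2$ give the two classical proximal rates. The smooth case is Theorem 8.

- The instability is already visible for perturbations of polynomially small size (Theorem 7). In particular, the dependence on the perturbation size in [23] cannot be removed altogether.

The lower bound uses three known tools: the reduction of quadratic problems to approximation theory [16], maxima of successively lowered functions [17], and random rotations [22]. It is also known that spectra filling a disc obstruct acceleration for nonsymmetric problems [8]. The new step is Lemma 4, which shows that stability forces a method to control complex spectral values, although it only ever sees gradients of convex functions.

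### 1.4 Methods, error and sensitivity

Fix $N\ge1$, parameters $\lambda_1,\dots,\lambda_N>0$ and $R>0$. A pair $(\Phi,x_0)$ is *admissible* if $\operatorname{dist}(x_0,\operatorname{argmin}\Phi)\le R$.

A *method* $\mathcal A$ receives $x_0$ and chooses points $x_1,\dots,x_N$. After choosing $x_k$ it learns $\Phi_{\lambda_k}(x_k)$ and $\nabla\Phi_{\lambda_k}(x_k)$. It returns $x_{N+1}=\mathcal A(\Phi,x_0)$. Each point is an arbitrary measurable function of $x_0$, the earlier answers and a random seed. The rules may depend on $N$, $R$ and all the parameters. Our only requirement is the following.

**(B)** For each admissible pair there is $B<\infty$ such that, on all images of this pair under surjective isometries of $H$, the points $x_1,\dots,x_{N+1}$ stay within distance $B$ of the starting point.

This holds for every deterministic method which commutes with isometries, and for every method confined to a ball of fixed radius about $x_0$. The value of $B$ enters none of our bounds.

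Taking suprema over admissible pairs, we define

$$
\operatorname{err}(\mathcal A)=\sup\mathbb E\big[\Phi(\mathcal A(\Phi,x_0))-\Phi^*\big],\qquad
\operatorname{Lip}(\mathcal A)=\sup_{\Phi,\ x\ne y}\frac{\|\mathbb E\mathcal A(\Phi,x)-\mathbb E\mathcal A(\Phi,y)\|}{\|x-y\|}.
$$

We write $\operatorname{Lip}_\delta(\mathcal A)$ when the second supremum is restricted to $\|x-y\|=\delta R$. For a randomized method, only the mean output is required to be stable.

## 2 Energy function and sensitivity of the trajectories

Put $\tilde b=b-\dot\beta-\alpha\beta/t$. With $g=\nabla\Phi_{\lambda(t)}(x)$ and $w=\dot x+\beta g$, system (1) becomes

$$
\dot x=w-\beta g,\qquad \dot w=-\frac\alpha t w-\tilde b g.
$$

On bounded time intervals the right-hand side is Lipschitz in $(x,w)$, uniformly in $\Phi$. Let $\mathcal L(T)$ be the supremum over $\Phi$ of the Lipschitz constant of $(x(t_0),\dot x(t_0))\mapsto x(T)$.

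**Theorem 1.** *Let $b(t)=b_0t^n$, $\beta(t)=\beta_0t^m$ and $\lambda(t)=\lambda_0t^l$, where $b_0,\lambda_0>0$, $\beta_0\ge0$, $l<n+2$ and $m<n+1$. Then, for every $\alpha$,*

$$
\log\mathcal L(T)=(1+o(1))\int_{t_0}^T\sigma(t)\,dt\quad\text{as }T\to+\infty,\qquad \sigma=\frac{b}{\beta+\sqrt{8b\lambda}} .
$$

*Proof.* The assumptions imply that $\tilde b\sim b$ and that $t\sigma(t)$ grows like a positive power of $t$. Terms of order $\log T$ are therefore negligible.

*Upper bound.* The differences $(y,v,u)$ of $(x,w,g)$ along two solutions satisfy

$$
\dot y=v-\beta u,\qquad \dot v=-\frac\alpha t v-\tilde b u, \tag{4}
$$

and $\langle u,y\rangle\ge\lambda\|u\|^2$ by (2). For large $t$ define

$$
\theta=\frac{\beta}{2\tilde b},\qquad \chi=\theta+\sqrt{2\lambda/\tilde b},\qquad Y=y-\theta v,\qquad E=\|Y\|^2+\chi^2\|v\|^2 .
$$

Since $|\dot\theta|+|\dot\chi|=O(\chi/t)$, we have

$$
\tfrac12\dot E=\langle Y,v\rangle-\tilde b\langle u,\theta Y+\chi^2v\rangle+O(E/t).
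$$

The identity $\theta Y+\chi^2v=\chi y-(\chi-\theta)(Y-\chi v)$ bounds the middle term by

$$
-\tilde b\chi\lambda\|u\|^2+\sqrt{2\lambda\tilde b}\,\langle u,Y-\chi v\rangle\le\frac1{2\chi}\|Y-\chi v\|^2 .
$$

Hence $\frac12\dot E\le(\frac1{2\chi}+O(1/t))E$. As $1/(2\chi)\sim\sigma$ and $\|y\|^2\le2E$, Gronwall's lemma gives the upper bound.

*Lower bound.* We first construct a growing solution of (4) in $\mathbb C=\mathbb R^2$. Fix $\gamma\in(0,1)$ and set

$$
\xi=\sqrt{\frac{\lambda}{2b}}+\gamma\frac\beta b,\qquad
\eta=\sqrt{(1+\gamma)\Big(\xi^2+\frac{\lambda+\beta\xi}{b}\Big)},\qquad \omega=\xi+i\eta .
$$

Then $\xi\asymp\eta\asymp1/\sigma=o(t)$, and the logarithmic derivatives of $\xi$ and $\eta$ are $O(1/t)$. Moreover,

$$
\operatorname{Re}\frac1\omega\ge\frac1{1+\gamma}\cdot\frac{b}{2b\xi+\beta+\lambda/\xi}\ge\frac{\sigma}{(1+\gamma)(1+2\gamma)}. \tag{5}
$$

For large $t$ let $v=\exp\int\omega^{-1}$ and $u=-(\omega^{-1}+\alpha/t)v/\tilde b$, and let $y$ be a primitive of $v-\beta u$. These functions solve (4).

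The derivative of $y-(\omega+\beta/b)v$ is $o(|v|)$, while that of $|v|/\operatorname{Re}\omega^{-1}$ is $(1+o(1))|v|$. Integration gives $y=(\omega+\beta/b+o(\xi))v$. Consequently

$$
\operatorname{Re}\frac yu=\operatorname{Re}(-b\omega^2-\beta\omega)+o(b\xi^2)
=\lambda+\gamma(b\xi^2+\lambda+\beta\xi)+o(b\xi^2)>\lambda
$$

for large $t$. Thus $p=y-\lambda u$ satisfies $\langle u,p\rangle>0$. With $p^\perp=ip$, the real matrix

$$
M=\frac{uu^{\mathsf T}}{\langle u,p\rangle}+p^\perp(p^\perp)^{\mathsf T}
$$

is symmetric and positive definite, and $Mp=u$. Equivalently,

$$
u=M(I+\lambda M)^{-1}y. \tag{6}
$$

Extend $M$ smoothly to $[t_0,+\infty)$, keeping it positive definite, and continue $(y,v)$ backwards using (4) and (6).

We now realize $M$ as a transverse Hessian along a trajectory, in the spirit of [2, 21]. Fix $T$. Let $r(t)$ solve the scalar system (1) for the function $\kappa r^2/2$, with $r(t_0)=0$ and $\dot r(t_0)=1$. For $\kappa=0$ we have $\dot r=(t_0/t)^\alpha$. For small $\kappa>0$, the proximal path $\varrho=r/(1+\kappa\lambda)$ therefore has positive derivative on $[t_0,T]$.

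Choose a smooth positive definite $\tilde M$ with $\tilde M(\varrho(t))=M(t)$ on $[t_0,T]$, and put

$$
\Phi(r,\zeta)=\frac\kappa2r^2+\frac12\langle\tilde M(r)\zeta,\zeta\rangle,\qquad (r,\zeta)\in\mathbb R\times\mathbb R^2 .
$$

Its Hessian is positive definite on the axis $\zeta=0$. It is thus convex on a thin closed cylinder whose interior contains the proximal path. Set $\Phi=+\infty$ outside this cylinder, and let it be constant in the remaining directions of $H$.

Then $(r(t),0)$ solves (1), and (4), (6) is its transverse variational equation. The initial data of $y$ do not depend on $T$, so $\mathcal L(T)\ge c|y(T)|$ with $c>0$ independent of $T$. Use (5) and let $\gamma\to0$. ∎

## 3 A time scaled proximal method

For $\mu>0$ define

$$
\kappa_k=\min\Big\{\frac{\lambda_k}{\mu},\sqrt{\frac{\lambda_k}{\mu}}\Big\},\qquad \Sigma(\mu)=\sum_{k=1}^N\kappa_k .
$$

The function $\Sigma$ decreases continuously from $+\infty$ to $0$. The next lemma is a form of Holmstedt's formula [14].

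**Lemma 2.** *If $\Sigma(\mu)=s$ is a positive integer, then $\Lambda_s/5\le\mu s^2\le2\Lambda_s$.*

*Proof.* Order the parameters decreasingly and put $X=s\sqrt\mu$, $a=\sum_{k\le s}\sqrt{\lambda_k}$ and $c=s\sum_{k>s}\lambda_k$. The equation $\Sigma(\mu)=s$ gives $X\le a+c/X$, so $X^2\le a^2+2c\le2\Lambda_s$.

Conversely, $\sqrt{\lambda_k/\mu}\le1+\kappa_k$ gives $a\le2X$. For $k>s$ we have $\kappa_k<1$, hence $\lambda_k=\mu\kappa_k$. Therefore $c\le X^2$. ∎

We use Güler's scheme [13] with slower weights. Put

$$
\Sigma_k=\sum_{j\le k}\kappa_j,\qquad r_k=\max\{1,\Sigma_k/2\},\qquad a_k=\mu\kappa_kr_k,\qquad A_k=\sum_{j\le k}a_j .
$$

Starting from $p_0=y_0=x_0$, compute

$$
x_k=\frac{A_{k-1}p_{k-1}+a_ky_{k-1}}{A_k},\quad g_k=\nabla\Phi_{\lambda_k}(x_k),\quad p_k=x_k-\lambda_kg_k,\quad y_k=y_{k-1}-a_kg_k, \tag{7}
$$

and return $p_N$.

**Theorem 3.** *Let $s\ge1$ be an integer and choose $\mu$ with $\Sigma(\mu)=s/5$. For every $\Phi$, the map $x_0\mapsto p_N$ is $e^s$-Lipschitz on $H$. The error of (7) is at most $250R^2/\Lambda_s$.*

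*Proof.* Since $\sum_{j\le k}\kappa_j\Sigma_j\ge\Sigma_k^2/2$, we have

$$
A_k\ge\mu\max\{\Sigma_k,\Sigma_k^2/4\}\ge\mu r_k^2\min\{1,\Sigma_k\}. \tag{8}
$$

Together with $\mu\kappa_k^2=\lambda_k\min\{1,\kappa_k\}$, this gives $a_k^2\le\lambda_kA_k$.

Let $x^*$ be the minimizer nearest to $x_0$. Put $F_0=0$ and $F_k=A_k(\Phi(p_k)-\Phi^*)$. The subgradient inequalities at $p_k$ yield

$$
F_k-F_{k-1}\le a_k\langle g_k,y_{k-1}-x^*\rangle-\lambda_kA_k\|g_k\|^2
\le\tfrac12\|y_{k-1}-x^*\|^2-\tfrac12\|y_k-x^*\|^2 .
$$

The error is therefore at most $R^2/(2A_N)\le50R^2/(\mu s^2)$. Our $\mu$ exceeds the one in Lemma 2, so this is at most $250R^2/\Lambda_s$.

Now let $\Delta$ denote the difference between two runs, and set

$$
D_k=\|\Delta p_k\|+\|\Delta p_k-\Delta y_k/r_k\| .
$$

Then $D_0=\|\Delta x_0\|$ and $\|\Delta y_k\|\le r_kD_k$. We claim that

$$
\|\Delta x_k-\Delta p_{k-1}\|\le2\kappa_kD_{k-1}.
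$$

If $\Sigma_k<1$, then $a_j=\lambda_j$ and $y_j=p_j$ for $j\le k$, so the left side vanishes. Otherwise (8) gives $a_kr_k/A_k\le\kappa_k$, which proves the claim.

Next, $\|\Delta p_k\|\le\|\Delta x_k\|$ and

$$
\Delta p_k-\frac{\Delta y_k}{r_k}=\big[\Delta x_k-(\lambda_k-\mu\kappa_k)\Delta g_k\big]-\frac{\Delta y_{k-1}}{r_k}.
$$

If $\kappa_k\le1$, the bracket equals $\Delta x_k$. Since $r_k-r_{k-1}\le\kappa_k/2$, we obtain $D_k\le(1+\frac92\kappa_k)D_{k-1}$. If $\kappa_k>1$, the bracket is a convex combination of $\Delta x_k$ and $\Delta p_k$. Then $D_k\le2\|\Delta x_k\|+D_{k-1}\le(3+4\kappa_k)D_{k-1}$.

In both cases $D_k\le e^{5\kappa_k}D_{k-1}$. Hence $\|\Delta p_N\|\le e^s\|\Delta x_0\|$. ∎

**Remark 1.** For $\lambda_k\equiv\lambda$ and $s\le N$, the formal continuous limit of (7), once $\Sigma_k>2$, has the form (1) with $\alpha=3$, $\beta=\lambda$ and $b(t)=\lambda s/(5N)+\lambda/t$. The permitted sensitivity thus sets the time scaling.

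## 4 The lower bound for arbitrary methods

Consider the nested spaces of real rational functions

$$
V_k=\Big\{\frac{Q(z)}{\prod_{j\le k}(1+\lambda_jz)}:\ \deg Q\le k,\ Q(0)=0\Big\},\qquad 0\le k\le N,
$$

and put $\mathcal R=1+V_N$. An element of $\mathbb R+V_N$ is determined by its values at any $N+1$ points which are not poles.

We will place two almost parallel copies of one hard function in $H$ and take their maximum. A method started on either copy does not notice the other. The distance between corresponding points of the two copies will be given by the values of some $P\in\mathcal R$ in the right half-plane.

**Lemma 4.** *Let $0<h\le\bar\tau$. Let $\rho$ and $\nu$ be finitely supported probability measures on $(0,\bar\tau]$ and on $\{\operatorname{Re}z\ge h\}$, respectively, each with more than $N$ atoms. Suppose that $\Gamma\ge1$ and $\delta$ satisfy*

$$
\int|f|^2d\nu\le\Gamma^2\int f^2d\rho\quad\text{for all }f\in V_N,\qquad 0<\delta\le\frac1{2\Gamma}\sqrt{\frac h{\bar\tau}} .
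$$

*If $\operatorname{err}(\mathcal A)\le\varepsilon$ and $\operatorname{Lip}_\delta(\mathcal A)\le S$, then some $P\in\mathcal R$ satisfies*

$$
\int\tau P(\tau)^2\,d\rho(\tau)\le\frac{8\varepsilon}{R^2},\qquad \int|P|^2d\nu\le S^2 .
$$

*Proof.* The rescaling $\Phi\mapsto c^{-2}\Phi(c\,\cdot)$ preserves the Moreau parameters, so we may take $R=2$.

*Step 1: a quadratic function.* Regard $K=L^2(\rho)$ and $K'=L^2(\nu;\mathbb C)$ as real Euclidean spaces, with $V_N\subset K$. Let $W:K\to K'$ send $f\in V_N$ to its restriction to the support of $\nu$, and let it vanish on $V_N^\perp$. Then $\|W\|\le\Gamma$. On $K$ define

$$
q(f)=\frac12\int\tau(1+f(\tau))^2d\rho,\qquad \mathcal Mf=f-2\delta^2W^*(1+Wf),\qquad D=q-q\circ\mathcal M .
$$

Let $1\le k\le N$, $f\in V_{k-1}$ and $p^0=\operatorname{prox}_{\lambda_kq}(f)$. As rational functions,

$$
1+p^0(z)=\frac{1+f(z)}{1+\lambda_kz},\qquad \nabla q(p^0)(z)=z\,(1+p^0(z)).
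$$

Both $p^0$ and $\nabla q(p^0)$ belong to $V_k$. With $w=1+Wp^0$, it follows that

$$
D(p^0)=2\delta^2\int\operatorname{Re}z\,|w|^2d\nu-2\delta^4\int\tau\,(W^*w)^2d\rho\ge\tfrac32\delta^2h\|w\|^2 .
$$

The map $(t,p)\mapsto t+Wp$ is injective on $\mathbb R\times V_N$. Hence there is $c>0$, independent of $k$ and $f$, such that

$$
D(p^0)\ge c\,(1+\|p^0\|^2). \tag{9}
$$

*Step 2: a version which tolerates small errors.* Put $q^k(f)=\min_{e\perp V_k}q(f+e)$ for $k\le N$, and $q^{N+1}=q$. These are convex quadratic functions with $0\le q^1\le\dots\le q^{N+1}$. Choose

$$
0=\eta_1<\dots<\eta_{N+1}=\eta\qquad\text{with}\qquad \eta_{k+1}>(1+\bar\tau\lambda_k)\eta_k .
$$

The number $\eta$ can be taken arbitrarily small. Define

$$
\phi^k=\max_{1\le j\le k}(q^j-\eta_j),\qquad \phi=\phi^{N+1}.
$$

Then $q-\eta\le\phi\le q$, and $\phi$ attains its minimum $0$ at the constant function $-1$. For $k\le N$, the function $\phi^k$ depends only on the orthogonal projection onto $V_k$.

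We claim that, for small $\eta$, every $f\in V_{k-1}$ and $p=\operatorname{prox}_{\lambda_k\phi^k}(f)$ satisfy

$$
\phi^k(p)>q(p)-\eta_{k+1}\qquad\text{and}\qquad \phi^k(p)>\phi(\mathcal Mp). \tag{10}
$$

Since $\nabla q(p^0)\in V_k$, the nonnegative quadratic function $q-q^k$ vanishes at $p^0$. Hence $p^0=\operatorname{prox}_{\lambda_kq^k}(f)$ and $q-q^k\le\frac{\bar\tau}2\|\cdot-p^0\|^2$. As $q^k-\eta_k\le\phi^k\le q^k$, strong convexity of the two proximal problems gives $\|p-p^0\|^2\le\lambda_k\eta_k$. Therefore

$$
\phi^k(p)\ge q^k(p)-\eta_k\ge q(p)-(1+\bar\tau\lambda_k/2)\eta_k>q(p)-\eta_{k+1}.
$$

Since $D$ is a quadratic polynomial, $|D(p)-D(p^0)|\le C(1+\|p^0\|)\sqrt\eta$ for $\eta\le1$. By (9), $D(p)>\eta$ for small $\eta$, uniformly in $k$ and $f$. Thus $\phi(\mathcal Mp)\le q(\mathcal Mp)<q(p)-\eta<\phi^k(p)$, which proves (10).

*Step 3: two copies.* In $E=K\oplus K'$ define

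$$
J_\pm f=(Cf,\pm\delta Wf),\qquad C=(I-\delta^2W^*W)^{1/2},\qquad a_\pm=(0,\pm\delta\cdot1).
$$

The maps $J_\pm:K\to E$ are linear isometries, and $\|a_+-a_-\|=2\delta=\delta R$. Set

$$
\Psi_\pm=\phi\big(J_\pm^*(\cdot-a_\pm)\big),\qquad \Psi_\pm^k=\phi^k\big(J_\pm^*(\cdot-a_\pm)\big),\qquad \Psi=\max\{\Psi_+,\Psi_-\}.
$$

The point $(C^{-1}(\delta^2W^*1-1),0)$ minimizes both $\Psi_+$ and $\Psi_-$. Since $\delta\Gamma\le1/2$ and $\delta\le1/2$, its distance from $a_\pm$ is less than $2$.

Direct computation gives

$$
J_\mp^*(a_\pm+J_\pm p-a_\mp)=\mathcal Mp .
$$

Consider a point of $a_\pm+J_\pm V_{k-1}$ and its image under $\operatorname{prox}_{\lambda_k\Psi_\pm^k}$. By (10), at this image $\Psi_\pm^k$ strictly exceeds both $\Psi_\mp$ and the remaining pieces of $\Psi_\pm$. By continuity, the same holds for nearby points.

If a minorant agrees with a function at the minorant's proximal point, the two have the same proximal point and envelope value. Compactness therefore gives the following statement.

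(∗) *For every $B$ there is $\vartheta>0$ such that, if $\|e\|\le B$ and $\operatorname{dist}(e,J_\pm V_{k-1})\le\vartheta$, then $\Psi$, $\Psi_\pm$ and $\Psi_\pm^k$ give the same answer at $a_\pm+e$ with parameter $\lambda_k$.*

*Step 4: a random position.* Let $H_d\subset H$ have large dimension $d$. Let $U:E\to H_d$ be a uniformly distributed linear isometry. Let $G$ be an independent centred Gaussian vector in $H_d$ with covariance $d^2I$. Transfer the functions of Step 3 to $H$ by composing them with $U^*(\cdot-G)$, keeping their names, and put $x_\pm=G+Ua_\pm$.

All the pairs $(\Psi,x_\pm)$ and $(\Psi_\pm,x_\pm)$ are admissible, and they are isometric images of finitely many fixed pairs. Condition (B) gives one bound $B$ for all of them, independent of $d$.

Fix a sign. The laws of $(x_\pm,U)$ and $(G,U)$ differ by at most $\delta/d$ in total variation. When computing limits of bounded expectations, we may thus let the starting point be a Gaussian vector $y$ independent of $U$, with $G$ replaced by $y-Ua_\pm$. Put $Y=UJ_\pm$, so that $\Psi_\pm=\phi(Y^*(\cdot-y))$.

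Consider an auxiliary run in which the $k$th answer is supplied by $\Psi_\pm^k$. Its point $x_k$ depends only on the seed, on $y$, and on the restriction of $U$ to $J_\pm V_{k-1}$. Given these, $U$ maps each unit vector orthogonal to $J_\pm V_{k-1}$ to a uniform unit vector in a space of dimension at least $d-N$. Hence, for $k\le N+1$,

$$
\mathbb E\Big[\operatorname{dist}\big(U^*(x_k-y),J_\pm V_{k-1}\big)^2\,\mathbf 1_{\{\|x_k-y\|\le B\}}\Big]\le\frac{B^2\dim E}{d-N}. \tag{11}
$$

With probability tending to one, each of these distances is at most $\vartheta$ whenever $\|x_k-y\|\le B$. On this event, induction using (B) and (∗) shows that the auxiliary run, the run on $\Psi_\pm$ and the run on $\Psi$ coincide.

Define

$$
f_d=\mathbb E\big[Y^*\big(\mathcal A(\phi(Y^*(\cdot-y)),y)-y\big)\big].
$$

This vector does not depend on the sign, because $Y$ is uniformly distributed in both cases. Jensen's inequality gives $\phi(f_d)\le\varepsilon$. Along a subsequence $f_d\to f$, so $q(f)\le\varepsilon+\eta$. By (11) for $k=N+1$, we have $f\in V_N$ and

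$$
\mathbb E\big[U^*(\mathcal A(\Psi,x_\pm)-x_\pm)\big]\to J_\pm f .
$$

Subtracting these two limits gives

$$
\mathbb E\big[U^*\big(\mathcal A(\Psi,x_+)-\mathcal A(\Psi,x_-)\big)\big]\to\big(0,\,2\delta(1+Wf)\big).
$$

Conditioning on $(G,U)$ shows that the left side has norm at most $2\delta S$. Thus $P=1+f$ satisfies

$$
\int|P|^2d\nu\le S^2,\qquad \int\tau P^2d\rho\le2(\varepsilon+\eta).
$$

Let $\eta\to0$ and take a limit point of the functions $P$. ∎

The second ingredient is an inequality of Bernstein type.

**Lemma 5.** *Let $s\ge1$ and $\mu>0$, and let $I$ be a possibly empty set of indices with $\sum_{k\in I}\sqrt{\lambda_k/\mu}\le s$. Suppose that $P$ is a real rational function with $P(0)=1$ and*

$$
|P(z)|\le e^{2s}\prod_{k\in I}\max\Big\{1,\Big|\frac{1-\lambda_kz}{1+\lambda_kz}\Big|\Big\}\qquad\text{for }|z|\le\frac1{4\mu}.
$$

*Then $\tau P(\tau)^2>10^{-4}/(\mu s^2)$ for some $\tau\in(0,1/(4\mu)]$.*

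*Proof.* By rescaling, take $\mu=1$. Suppose that the conclusion fails. Then $F(\zeta)=\zeta P(\zeta^2)$ satisfies $|F|\le\gamma:=1/(100s)$ on $[-\frac12,\frac12]$. Put

$$
c_k=\lambda_k^{-1/2},\qquad \Theta(\zeta)=\prod_{k\in I}\frac{\zeta-ic_k}{\zeta+ic_k}.
$$

Each factor has modulus one on the real axis and at most one above it. For $\operatorname{Im}\zeta\ge0$ we also have $|\zeta^2-c_k^2|\le|\zeta+ic_k|^2$. Hence $|F\Theta|\le e^{2s}$ on the closed upper half-disc of radius $1/2$. In particular, $F\Theta$ has no pole there.

Let $r=1/(20s)$. Since $\log(e^{2s}/\gamma)\le7s$, Lemma 9 in the Appendix gives $|F\Theta|\le\gamma e^{21/20}$ on the upper half of the circle $|\zeta|=r$. On that circle,

$$
\frac1{|\Theta|}\le\prod_{k\in I}\frac{1+r\sqrt{\lambda_k}}{1-r\sqrt{\lambda_k}}\le e^{3rs}=e^{3/20}.
$$

By conjugation symmetry, $|F|<4\gamma$ on the whole circle. Since $c_k\ge1/s>r$, the function $F$ has no pole inside it. Cauchy's estimate gives $1=F'(0)\le4\gamma/r=4/5$, a contradiction. ∎

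**Theorem 6.** *Let $s\ge1$ be an integer. Every method with $\operatorname{Lip}(\mathcal A)\le e^s$ satisfies*

$$
\operatorname{err}(\mathcal A)\ge10^{-6}\,\frac{R^2}{\Lambda_s}.
$$

*Proof.* Let $\varepsilon=\operatorname{err}(\mathcal A)<\infty$, and choose $\mu$ with $\Sigma(\mu)=s$. Any finitely supported measures on $(0,1/(4\mu)]$ and on $\{\operatorname{Re}z>0\}$, each with more than $N$ atoms, satisfy the hypotheses of Lemma 4 for suitable $h$, $\Gamma$ and $\delta$. By Lemma 10, a single $P\in\mathcal R$ therefore satisfies

$$
\tau P(\tau)^2\le\frac{8\varepsilon}{R^2}\quad\text{on }\Big(0,\frac1{4\mu}\Big],\qquad |P(z)|\le e^s\quad\text{for }\operatorname{Re}z\ge0 .
$$

The function $P(z)\prod_k\frac{1+\lambda_kz}{1-\lambda_kz}$ is bounded and holomorphic in the left half-plane. Its modulus on the imaginary axis is at most $e^s$. The maximum principle gives, in the whole plane,

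$$
|P(z)|\le e^s\prod_{k=1}^N\max\Big\{1,\Big|\frac{1-\lambda_kz}{1+\lambda_kz}\Big|\Big\}.
$$

For $\lambda_k\le\mu$ and $|z|\le1/(4\mu)$, the $k$th factor is at most $e^{\kappa_k}$. Thus Lemma 5 applies with $I=\{k:\lambda_k>\mu\}$. Together with Lemma 2, it yields

$$
\frac{8\varepsilon}{R^2}>\frac{10^{-4}}{\mu s^2}\ge\frac{10^{-4}}{2\Lambda_s}.\qquad ∎
$$

The next result needs stability at only one perturbation size, which the method may know in advance.

**Theorem 7.** *Let $\lambda_k\equiv\lambda$ and $N\ge2$. Suppose that $\log(2N)\le\ell\le N$, $1\le s\le\ell$ and $0<\delta\le e^{-7\ell}$. Every method with $\operatorname{Lip}_\delta(\mathcal A)\le e^s$ satisfies*

$$
\operatorname{err}(\mathcal A)\ge10^{-7}\,\frac{\ell}{s}\cdot\frac{R^2}{\lambda N^2}.
$$

*Proof.* Multiplying $\Phi$ by $\lambda$, we may take $\lambda=1$. Put $\varepsilon=\operatorname{err}(\mathcal A)$. We may assume $16\varepsilon\le R^2$. Define

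$$
r=\frac{\ell^2}{4N^2},\qquad h=\frac r{18\ell},\qquad \Omega=\{|z-h|\le r\}.
$$

The elements of $\mathbb R+V_N$ are the polynomials of degree at most $N$ in $u=z/(1+z)$. On $\Omega$ we have $|u|\le\ell^2/N^2$.

Let $T_j$ be the Chebyshev polynomials. Let $\rho_0$ be uniform on the $N+1$ points $z$ at which $T_{N+1}(1-4u)=0$. These points lie in $[1/(32N^2),1]\subset[e^{-5\ell},1]$. The functions $1$ and $\sqrt2\,T_j(1-4u)$, $1\le j\le N$, are orthonormal for $\rho_0$. Also,

$$
|T_j(1-4u)|\le T_j(1+4|u|)\le e^{j\sqrt{8|u|}}.
$$

The Cauchy–Schwarz inequality now gives

$$
\max_\Omega|f|\le\sqrt{2N+1}\,e^{3\ell}\|f\|_{L^2(\rho_0)}\le e^{4\ell}\|f\|_{L^2(\rho_0)}\qquad(f\in\mathbb R+V_N). \tag{12}
$$

Given $\rho$ on $(0,1]$ and $\nu$ on the right half of $\Omega$, apply Lemma 4 to $(\rho+\rho_0)/2$ and $\nu$. We can take $\bar\tau=1$ and $\Gamma=\sqrt2e^{4\ell}$, because $\sqrt h/(2\Gamma)\ge e^{-4\ell}/(24N)\ge e^{-7\ell}$. Lemma 10 then provides $P\in\mathcal R$ with

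$$
\tau P(\tau)^2\le\frac{16\varepsilon}{R^2}\le1\quad\text{on }(0,1],\qquad |P|\le e^s\quad\text{on }\Omega\cap\{\operatorname{Re}z\ge h\}.
$$

By (12), $|P|\le e^{7\ell}$ on $\Omega$. Lemma 9, applied to the left half of $\Omega$, gives $\log|P(z)|\le s+9\ell|z-h|/r$. Hence $|P|\le e^{2s}$ for $|z|\le sh$.

Finally, Lemma 5 with $I=\emptyset$ and $1/(4\mu)=sh$ gives $16\varepsilon/R^2>4\cdot10^{-4}h/s$. Since $h=\ell/(72N^2)$, the claim follows. ∎

## 5 Polynomial choices for the parameters

**The dynamical system.** Write $s(T)=\log\mathcal L(T)$. Under its hypotheses, Theorem 1 gives

$$
s(T)\sim\frac1{n+2-l}\sqrt{\frac{T^2b(T)}{2\lambda(T)}}\qquad\text{if }\beta_0=0\text{ or }2m<n+l,
$$

and

$$
s(T)\sim\frac{Tb(T)}{(n+1-m)\beta(T)}\qquad\text{if }\beta_0>0\text{ and }2m>n+l.
$$

In all cases $s(T)\asymp Tb/(\beta+\sqrt{b\lambda})$. This is equivalent to the relation $T^2b\asymp\lambda s^2+T\beta s$ stated in Section 1.3.

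The little-$o$ rates of [10] are obtained for $\beta_0=0$ or $2m\le n+l$. In that range, Hessian-driven damping does not change the order of $s(T)$. Their $O(1/(t^2b))$ estimate [10, Theorem 2] applies for large $t$ whenever $l\ge0$, $m<n+1$ and $\alpha>n+3$. Raising $m$ beyond $(n+l)/2$ therefore lowers the instability while preserving this estimate.

**The methods.** For $\lambda_k\equiv\lambda$, formula (3) gives $\Lambda_s=\lambda N\min\{s,N\}$. For $\lambda_k=\lambda k^l$ with $l\ge0$, at least half of the parameters are comparable with $\lambda_N$. The optimal error is then of order $R^2/(\lambda sN^{l+1})$ for $s\le N$. Constant parameters also cover smooth minimization.

**Theorem 8.** *Consider methods satisfying (B) which use $N$ values and gradients of a convex function $f$ with $L$-Lipschitz gradient. For each integer $1\le s\le N$,*

$$
10^{-6}\,\frac{LR^2}{sN}\ \le\ \inf_{\operatorname{Lip}(\mathcal A)\le e^s}\ \sup_{(f,x_0)\ \mathrm{admissible}}\mathbb E\big[f(\mathcal A(f,x_0))-\min f\big]\ \le\ 250\,\frac{LR^2}{sN}.
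$$

*Theorem 7 also holds in this setting, with $\lambda=1/L$.*

*Proof.* Write $f=\Phi_\lambda$ with $\lambda=1/L$. Since $f\le\Phi$ and their minima agree, Theorem 3 gives the upper bound.

In Lemma 4, accuracy is used only to obtain $\phi(f_d)\le\varepsilon$. We now obtain $\phi_\lambda(f_d)\le\varepsilon$ instead. If $\rho$ is supported in $(0,1/\lambda]$, then $\phi_\lambda\ge q_\lambda-\eta\ge q/2-\eta$, so the lemma holds with $2\varepsilon$ in place of $\varepsilon$. The proof of Theorem 7 uses only such measures. So does the proof of Theorem 6, because $\mu=\lambda N/s\ge\lambda$. The stated constants absorb the factor two. ∎

**Remark 2.** A method with error $O(LR^2/N^{1+a})$, where $0<a\le1$, has Lipschitz constant at least $\exp(cN^a)$ for large $N$. With a Lipschitz constant polynomial in $N$, the optimal error has order $LR^2/(N\log N)$. By Theorem 7, for large $N$ a method with Nesterov's rate amplifies some perturbation of size $\delta R$ by at least $\delta^{-c}$, for every $\delta\in[e^{-7N},(2N)^{-7}]$.

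**Remark 3.** Suppose that a bounded amplification is required at only one size $\delta\le(2N)^{-7}$. For accuracy $\varepsilon LR^2$, Theorem 7 requires

$$
N\gtrsim\min\Big\{\frac1\varepsilon,\sqrt{\frac{\log(1/\delta)}{\varepsilon}}\Big\}.
$$

Regularization [23] uses $O(\varepsilon^{-1/2}\log(1/(\varepsilon\delta)))$ evaluations. We do not determine the exact power of the logarithm in this single-scale problem.

## Appendix

Two auxiliary results were used in Section 4.

**Lemma 9.** *Let $F$ be holomorphic in a half-disc with centre $c$ and radius $r$, and continuous on its closure. Suppose that $|F|\le a$ on the diameter and $|F|\le a'$ everywhere, where $0<a\le a'$. Then*

$$
|F(z)|\le a\,(a'/a)^{4|z-c|/(\pi r)}.
$$

This follows from the two-constants theorem [19]. Indeed, the harmonic measure of the arc in the upper unit half-disc is $\frac2\pi\arg\frac{1+z}{1-z}\le\frac4\pi|z|$.

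**Lemma 10.** *Let $X\subset(0,+\infty)$ and $Z\subset\{\operatorname{Re}z>0\}$ be infinite. Suppose that, for all finitely supported probability measures $\rho$ on $X$ and $\nu$ on $Z$ with more than $N$ atoms each, some $P\in\mathcal R$ satisfies $\int\tau P^2d\rho\le\gamma$ and $\int|P|^2d\nu\le S^2$. Then some $P\in\mathcal R$ satisfies $\tau P(\tau)^2\le\gamma$ on $X$ and $|P|\le S$ on $Z$.*

*Proof.* Take finite subsets of $X$ and $Z$ with more than $N$ points each. Consider the corresponding functions $P\mapsto\tau P(\tau)^2-\gamma$ and $P\mapsto|P(z)|^2-S^2$. They are convex and bounded below, and their maximum is coercive on $\mathcal R$.

If this maximum had a positive minimum, separation would give a convex combination of the functions with positive infimum. A small change makes all its weights positive and preserves this property. Normalizing the two groups of weights gives measures which contradict the hypothesis.

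Each such finite system of constraints therefore has a nonempty compact solution set. The finite intersection property completes the proof. ∎
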